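# BRANCHING MONTE-CARLO METHODS REACH THE OPTIMAL EXPONENT FOR DEMPSTER-SHAFER BELIEFS WITH A BLACK-BOX INFERENCE ENGINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kreinovich, Bernat, Borrett, Mariscal and Villa showed that, given an inference engine, beliefs under Smets's and Yager's rules can be estimated with fixed absolute precision in linear time. We extend their approach to Dempster's rule, and to relative precision for the other two rules, and we determine what these extensions cost. We assume that the engine has a possible-worlds semantics and is used as a black box, and that all masses are bounded below by a positive constant.

Plain sampling needs about $K$ trials, where $K$ is Dempster's normalizing factor or, for the other rules, the reciprocal of the belief. For $k$ pieces of knowledge and every $\alpha\in[0,1]$, our method needs at most $K^\alpha e^{\Gamma_\alpha+o(k)}$ calls of the engine. Here $\Gamma_\alpha$ is an explicit function of the masses and of the implications inside each piece. We prove that for no choice of masses and implications can $\Gamma_\alpha$ be reduced by more than $O(\log k)$. The worst-case cost is in general still exponential. For example, if each piece has ten nested statements of equal mass, it drops from $10^k$ to about $1.28^k$. We also parallelize the method.

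**Keywords:** Dempster's rule, relative precision, branching Monte-Carlo methods, oracle complexity, parallel.

## 1. FORMULATION OF THE PROBLEM

**Beliefs as probabilities.** A knowledge base consists of $k$ pieces. Piece $i$ lists statements $E_{i,a}$, $a\in\Omega_i$, with masses $m_i(a)$ that add up to 1. A *combination* is an element $x$ of $\Omega=\prod_i\Omega_i$. It stands for the statement $E_{1,x_1}\&\dots\&E_{k,x_k}$ and has weight $\mu(x)=\prod_i m_i(x_i)$. The rules of Dempster (D), Smets (S) and Yager (Y) give a query $Q$ the beliefs

$$bel_D(Q)=\mu(x\text{ implies }Q\mid x\text{ is consistent}),$$
$$bel_S(Q)=\mu(x\text{ implies }Q),\qquad bel_Y(Q)=\mu(x\text{ is consistent and implies }Q).$$

We leave aside identically true queries. Their belief is 1, and one call of the engine recognizes them.

**What plain sampling gives.** Theorem 4 of (Kreinovich et al., 1994) estimates $bel_S$ and $bel_Y$ with a given absolute precision by drawing independent combinations. This does not give the order of magnitude of a small belief, and it does not cover Dempster's rule, which divides by a possibly tiny number. Their Theorem 3 excludes a polynomial algorithm for Dempster's rule if $RP\ne NP$, but does not say how much work is needed.

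In both problems we must measure a rare event, of probability $1/K$ say. Independent sampling does so with $O(K)$ trials (Wilson, 1991; Dagum et al., 2000). But $K$ can be as large as the number of all combinations, or larger.

**What else is known.** Moral and Wilson (1994) proposed Markov chains for highly conflicting evidence. If all possible worlds are listed in the input, the method of (Karp, Luby and Madras, 1989) handles Dempster's rule in polynomial time. If the engine accepts arbitrary propositional formulas in new variables, hashing needs only polynomially many calls (Stockmeyer, 1983). Neither assumption holds in the model of (Kreinovich et al., 1994), where statements need only be closed under $\&$.

The closest general bound that we know is the square-root method of (Clinch et al., 2026) for unweighted counting. If each piece has $r$ statements of equal mass, one of which is "true", it reduces the cost of Dempster's rule from $r^k$ to about $r^{k/2}$.

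**What this paper does.** We find the optimal exponent in the black-box model for all three rules, under the assumptions stated in Section 2. The pieces may differ from one another, the masses may be unequal, and the statements inside a piece may imply one another in any pattern. In the case just mentioned our bound is at most $r^{k/4+o(k)}$, and for nested statements it is at most $(1+\ln r)^{k+o(k)}$.

Section 2 defines the exponent and states the lower bound. Section 3 describes an algorithm that attains it, and Section 4 gives a parallel version. The proofs are collected in Section 5.

## 2. A LOWER BOUND FOR BLACK-BOX ALGORITHMS

**Engines.** Statements are closed under $\&$, include "true" and "false", and may also serve as queries. We call an engine *logical* if each statement and query denotes a set of worlds, $\&$ denotes intersection, and the engine answers "$A$ implies $Q$" exactly when the first set lies in the second. An algorithm must work with every logical engine. A call of the engine, a uniform random number, and an operation on reals (including $\exp$, $\ln$ and rounding) each take unit time.

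**Standing assumptions.** All masses are at least a fixed $\theta>0$, so a piece has at most $r=\lfloor1/\theta\rfloor$ statements. Equivalent statements within a piece are merged. Also $k\ge4$ and $0<\epsilon,p_0<1/2$. The length of the input is $n$. Constants in $O(\cdot)$ depend only on $\theta$ and $p_0$.

**Shapes.** For $a,b\in\Omega_i$ write $a\sqsubseteq b$ if $E_{i,b}$ implies $E_{i,a}$. The masses together with these partial orders form the *shape* of the knowledge base. It can be found with $O(k)$ calls. Each rule determines a set $F\subseteq\Omega$, an order $\le$ on each piece, and a notion of a *correct answer*:

| Rule | $F$ consists of the combinations that | $a\le b$ means | Allowed error |
|---|---|---|---|
| D | are consistent | $a\sqsubseteq b$ | $\epsilon$ |
| S | imply $Q$ | $b\sqsubseteq a$ | $\epsilon\cdot bel(Q)$ |
| Y | are consistent and imply $Q$ | $a=b$ | $\epsilon\cdot bel(Q)$ |

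A *lower set* is a set that contains, with each of its elements, all smaller ones. In each case $F$ is a lower set for the product of the orders $\le$.

Put $K=1/\mu(F)$. For D we assume $K<\infty$, since otherwise the rule is undefined. For S and Y we have $K=1/bel(Q)$, and we read $\infty^0$ as 1.

**The exponent.** For a function $g$ on $\Omega_i$ let $\|g\|_p=(\sum_a m_i(a)|g(a)|^p)^{1/p}$, with the maximum norm for $p=\infty$. For $\alpha,t\in[0,1]$ define

$$c_i(t)=\min\Big\{\|g\|_{1/(1-t)}:\ g\ge0,\ \sum_{a\in T}m_i(a)g(a)\ge m_i(T)^{t+\alpha}\ \text{ for all nonempty lower sets }T\subseteq\Omega_i\Big\},$$

$$\Gamma_\alpha=\sup_{0\le t\le1}\ \sum_{i=1}^k\ln c_i(t).$$

*Comment.* Each $c_i(t)$ is the value of a convex program of bounded size. Taking $T=\Omega_i$ gives $c_i(t)\ge1$. Constant functions $g$ give $c_i(t)\le1/\theta$, and $c_i(t)=1$ when $t+\alpha\ge1$. Thus $\Gamma_1=0$. Also, $\Gamma_\alpha$ is nonincreasing in $\alpha$.

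**THEOREM 1 (D, S, Y).** *Fix $\alpha\in[0,1]$ and any shape with masses at least $\theta$. Suppose that, for every logical engine, knowledge base of this shape and query, an algorithm with probability at least $1-p_0$ gives a correct answer after at most $CK^\alpha$ calls. Then*

$$C\ge c\,k^{-3}e^{\Gamma_\alpha},$$

*where $c>0$ depends only on $\theta,\epsilon,p_0$.*

*Comment.* No hypothesis such as $RP\neq NP$ is needed, and every $\epsilon<1/2$ is covered.

## 3. A BRANCHING MONTE-CARLO METHOD ATTAINS THIS EXPONENT

**THEOREM 2 (D, S, Y).** *There is an algorithm that, for every logical engine, knowledge base with masses at least $\theta$ and query, with probability at least $1-p_0$ gives a correct answer within time*

$$n\,\epsilon^{-2}\,e^{O(k^{3/4}\ln k)}\ \inf_{0\le\alpha\le1}K^\alpha e^{\Gamma_\alpha}.$$

*Comments.* 1. The value $\alpha=1$ corresponds to plain sampling, which does not need the subexponential factor and remains preferable for small $K$. The value $\alpha=0$ gives a bound that is independent of $K$.

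2. Theorems 1 and 2 determine, up to a factor $e^{o(k)}$, the best coefficient of $K^\alpha$ for every $\alpha$. In particular, the worst-case number of calls for a given shape is $e^{\Gamma_0\pm o(k)}$. We do not claim optimality for each individual value of $K$.

The exponent is easy to evaluate or bound in the usual cases.

**THEOREM 3.**

*(a) If each piece has a least element for $\le$, of mass $d_i$, and $W=\sum_i\ln(1/d_i)>0$, then $\Gamma_\alpha\le(1-\alpha)^2W/4$. So the infimum in Theorem 2 is at most $e^{W/4}$, and it is at most $K^{1-(\ln K)/W}$ when $\ln K\le W/2$.*

*(b) If each piece is a chain, for $\le$, of $s$ statements of equal mass, then $e^{\Gamma_0}=\beta_s^k$, where*

$$\beta_s=\sup_{0<t<1}\Big(\sum_{j=1}^s\big(j^t-(j-1)^t\big)^{1/(1-t)}\Big)^{1-t}\le1+\ln s.$$

*(c) If $\le$ is equality in each piece, then $e^{\Gamma_0}=\prod_i|\Omega_i|$.*

*Comment.* For Dempster's rule, (a) applies whenever each expert leaves some mass on "true". Here $K$ can reach $e^W$, so the worst-case cost of plain sampling is replaced by at most its fourth root, up to the factor $e^{o(k)}$. Part (b) concerns consonant evidence; numerically, $\beta_{10}\approx1.28$. By (c), exhaustive search is essentially optimal for relative precision under Yager's rule, and for Dempster's rule when the statements of each piece are incomparable.

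**The idea and its origins.** Imagine taking a random element of $F$ and redrawing its blocks of coordinates one by one, always staying in $F$. Each block is drawn from a geometric mean of $\mu$ and an auxiliary distribution $\sigma$. A feedback rule adjusts the proportion $t$ so that the result is never too unlikely under either distribution. The algorithm runs this process backwards, starting from $\sigma$.

Branching is a classical tool for rare events (Kahn and Harris, 1951; Aldous and Vazirani, 1994). Weighting by a reversed process comes from sequential Monte-Carlo methods (Del Moral, Doucet and Jasra, 2006). The feedback rule is the online gradient method of (Zinkevich, 2003). Our contribution is the choice of the process, the pointwise bounds in Lemma 3, and their duality with the lower bound.

**Description of the algorithm.** Fix $\alpha$ and an integer $B$ with $2\le B\le\sqrt k$. The *grid* is $\{0,1/B,\dots,1\}$.

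*Step 1: auxiliary distributions.* For each piece and each grid point $t<1-\alpha$, examine all distributions $\sigma$ on $\Omega_i$ that are proportional to positive integers with sum at most $B+r$. Let $\sigma_{i,t}$ be one that minimizes

$$\max_T\ \frac{m_i(T)^{t+\alpha}}{\sum_{a\in T}m_i(a)^t\sigma(a)^{1-t}},$$

where $T$ runs over the nonempty lower sets. Let $\hat c_i(t)$ be this minimum. For $t\ge1-\alpha$ put $\sigma_{i,t}=m_i$ and $\hat c_i(t)=1$.

*Step 2: blocks.* Divide the pieces into $B$ blocks of size at most $b=\lceil k/B\rceil$, as in Lemma 2 below. From now on $x_j$ is the part of $x$ in block $j$. Let $\mu_j$ and $\sigma_j^{(t)}$ be the products of the $m_i$ and of the $\sigma_{i,t}$ over this block. Put

$$\gamma_j=\max_{t\in\text{grid}}\sum_{i\in\text{block }j}\ln\hat c_i(t),\qquad \Delta=b\ln\frac{B+r}{\theta}.$$

For $x\in F$, let $T_j(x)$ be the set of values of block $j$ that keep $x$ in $F$ when the other blocks are fixed. It is a nonempty lower set and can be found with at most $2r^b$ calls. Define

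$$v_j(x)=-\ln\mu_j(T_j(x)),\qquad h_j(x)=\frac{\mu_j(x_j)}{\mu_j(T_j(x))},$$

$$q_{j,t}(x)=\frac{\mu_j(x_j)^t\,\sigma_j^{(t)}(x_j)^{1-t}}{\sum_{a\in T_j(x)}\mu_j(a)^t\,\sigma_j^{(t)}(a)^{1-t}},\qquad \delta_{j,t}(x)=\ln\frac{\sigma_j^{(t)}(x_j)}{h_j(x)}.$$

Then $0\le v_j\le\Delta$ and $|\delta_{j,t}|\le\Delta$. Let $next_j(t,x)$ be the grid point nearest to $t+\delta_{j,t}(x)/(\Delta\sqrt B)$, with ties broken downwards.

*Step 3: stages.* Stage $w=1,2,\dots$ uses the numbers

$$M=\exp\Big(\sum_j\gamma_j+\alpha(w+\Delta+B)+\tfrac32\Delta\sqrt B\Big),\qquad N=\Big\lceil\frac{144(B+8)M}{p_0\epsilon^2}\Big\rceil.$$

A *record* is a sequence $\rho=(t_1,s_1,\dots,t_l,s_l)$ of grid points $t_j$ and integers $0\le s_j\le\Delta$, with $t_1=0$ and $l\le B$. We require $l$ to be the first index with $s_1+\dots+s_l\ge w$, or $l=B$ if there is no such index. A combination $x\in F$ *fits $\rho$ at step $j$* if $\lfloor v_j(x)\rfloor=s_j$ and, when $j<l$, also $t_{j+1}=next_j(t_j,x)$. Put

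$$\sigma_\rho=\sigma_1^{(t_1)}\times\dots\times\sigma_l^{(t_l)}\times\mu_{l+1}\times\dots\times\mu_B.$$

Let $\langle\lambda\rangle$ denote a random rounding of $\lambda$ to a neighboring integer, with mean $\lambda$. For each record, do the following $N$ times, with all random choices independent.

1) Draw $x$ from $\sigma_\rho$. If $x\in F$, create $\langle e^w\mu(x)/\sigma_\rho(x)\rangle$ particles of level $l$ at $x$.

2) A particle of level $j\ge1$ at $x$ dies if $x$ does not fit $\rho$ at step $j$. Otherwise it has $\langle q_{j,t_j}(x)/h_j(x)\rangle$ children of level $j-1$. Each child is obtained by redrawing block $j$ from $\mu_j$ conditioned on $T_j(x)$.

Let $X$ be the total number of particles of level 0 in this stage.

*Step 4: the answer.* Stop at the first stage with $X\ge N$. For S and Y, output $e^{-w}X/N$. For D, output the fraction of these $X$ particles that imply $Q$. If no stage $w\le k\ln(1/\theta)+2$ has $X\ge N$, output 0.

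## 4. FEW PARALLEL ROUNDS SUFFICE

Plain sampling makes all its calls at once. Our method is adaptive, but all particles of one level can be processed together. By a *round* we mean a batch of simultaneous calls.

**THEOREM 4 (D, S, Y).** *Under the assumptions of Theorem 2, for every integer $2\le B\le\sqrt k$, a correct answer can be obtained with probability at least $1-p_0$ in $B+3$ rounds, using at most $\epsilon^{-2}\exp(\Gamma_0+O(k\ln B/\sqrt B))$ calls in all.*

*Comment.* So for every $\eta>0$ and all large $k$, a number of rounds independent of $k$ comes within a factor $e^{\eta k}$ of the best sequential algorithm's worst-case cost.

## 5. PROOFS

### Proof of Theorem 1

As is usual for oracle lower bounds, we hide a random heavy set behind a known light one, and then fix the algorithm's random numbers (cf. Yao, 1977). Put $\eta=1/2-\epsilon$.

**Lemma 1.** *There are a number $\kappa>0$, a lower set $G\subseteq\Omega$ with $\mu(G)\le\eta\kappa$, and a random lower set $T\subseteq\Omega$ with $\mu(T)\ge\kappa$, such that for every $x\notin G$*

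$$\Pr(x\in T)\le O(k/\eta)\,\kappa^\alpha e^{-\Gamma_\alpha}.$$

*Proof.* Choose $t$ with $\prod_i c_i(t)\ge e^{\Gamma_\alpha-1}$, and put $\tau=t+\alpha$. The norms with exponents $1/(1-t)$ and $1/t$ are dual. So the minimax theorem gives

$$\frac1{c_i(t)}=\max_{\|g\|_{1/(1-t)}\le1}\ \min_{T_i}\ \frac{\sum_{a\in T_i}m_i(a)g(a)}{m_i(T_i)^\tau}=\min\ \Big\|\,\mathbb E\big[m_i(T_i)^{-\tau}\mathbf 1_{T_i}\big]\Big\|_{1/t},$$

where the last minimum is over distributions of a nonempty lower set $T_i$. Draw the $T_i$ independently from minimizing distributions, and put

$$T=\prod_iT_i,\qquad \varphi(x)=\prod_ic_i(t)\cdot\mathbb E\big[\mu(T)^{-\tau}\mathbf 1_T(x)\big].$$

The function $\varphi$ is nonincreasing. It is a product of functions of norm 1, so its $L^{1/t}(\mu)$ norm is 1.

Since $\theta^k\le\mu(T)\le1$, there is $\kappa$ for which the event $\kappa\le\mu(T)\le e\kappa$ has probability at least $1/(1+k\ln(1/\theta))$. Let $G=\{\varphi>(\eta\kappa)^{-t}\}$, a lower set. It is empty if $t=0$, and otherwise Markov's inequality gives $\mu(G)\le\eta\kappa$. For $x\notin G$,

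$$\Pr(x\in T,\ \mu(T)\le e\kappa)\le(e\kappa)^\tau\varphi(x)\,e^{1-\Gamma_\alpha}\le e^3\eta^{-1}\kappa^\alpha e^{-\Gamma_\alpha}.$$

Conditioning $T$ on the chosen event proves the lemma. Q.E.D.

Now we construct the engines. The statements are "true", "false", the symbols $E_{i,a}$ and their conjunctions. There is one further query $Q$. The input is the same for all the engines.

*Rule D.* A world is a tuple $(L_1,\dots,L_k)$ of possibly empty lower sets whose *box* $\prod_iL_i$ lies in $G\cup T$. In it, $E_{i,a}$ holds if and only if $a\in L_i$. We use two engines with these worlds. In the first, $Q$ never holds. In the second, $Q$ holds in the worlds whose box does not lie in $G$.

For both engines $F=G\cup T$, so $K\le1/\kappa$. The first belief is 0. The second is $1-\mu(G)/\mu(G\cup T)\ge1-\eta>2\epsilon$. So no answer is correct for both.

The *reference engine* has only the worlds whose box lies in $G$, and in it $Q$ never holds. A conjunction $A$ not containing "false" generates a tuple of lower sets, and hence a box. If this box lies in $G$, then in all three engines the tuple is the least world satisfying $A$, and $Q$ fails there. So they answer every query about $A$ alike. Otherwise fix a point $x\notin G$ of the box. Unless $x\in T$, the statement $A$ is inconsistent in all three engines.

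*Rule S.* The worlds are the elements $y\in\prod_i(\Omega_i\cup\{\bot\})$. The statement $E_{i,a}$ holds if and only if $y_i\ne\bot$ and $a\sqsubseteq y_i$. The query $Q$ holds exactly on $G$ in the first engine, which is also the reference engine, and exactly on $G\cup T$ in the second.

Both sets are closed upwards for $\sqsubseteq$. So the beliefs are $\mu(G)\le\eta\kappa$ and $\mu(G\cup T)\ge\kappa$. Since $(1+\epsilon)\eta<1-\epsilon$, no answer is correct for both.

Only calls with the query $Q$ can distinguish the engines. If all worlds of $A$ lie in $G$, both say "yes". Otherwise fix a world of $A$ outside $G$. Both say "no" unless this world belongs to $T$.

*Rule Y.* Define the *rank* of $x\in\Omega$ as $\sum_i|\{a:a\sqsubseteq x_i\}|$. It is strictly increasing for $\sqsubseteq$ and takes at most $kr$ values. Since $\mu(T\setminus G)\ge\kappa/2$, there is a rank $\ell$ such that, with probability at least $1/(kr)$, the rank-$\ell$ part $T'$ of $T\setminus G$ has weight at least $\kappa/(2kr)$. Condition on this event. This multiplies the bound of Lemma 1 by at most $kr$.

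Take the worlds used for S, deleting the elements of $\Omega$ of rank above $\ell$. In the first (reference) engine $Q$ never holds. In the second it holds exactly on $T'$. The beliefs are 0 and $\mu(T')$, so no answer is correct for both. If $A$ has no worlds, the engines agree on $A$. Otherwise fix one of its worlds. They agree unless this world belongs to $T\setminus G$.

*Conclusion.* All these engines give exactly the prescribed shape. Indeed, each required non-implication inside a piece is witnessed by a world whose other components are empty, or $\bot$.

Put $\Lambda=C(2kr/\kappa)^\alpha$, and run the algorithm with both engines on the same random numbers. With probability at least $1-2p_0$, both answers are correct and the second run uses at most $\Lambda$ calls (for D, both runs do). The answers then differ. So one of the first $\Lambda$ calls of the run with the reference engine is answered differently by one of the two engines.

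The reference run does not depend on $T$. Each of its calls can be answered differently only if one specified point outside $G$ belongs to $T$. Therefore

$$1-2p_0\le\Lambda\cdot kr\cdot O(k/\eta)\,\kappa^\alpha e^{-\Gamma_\alpha}\le C\cdot O(k^3/\eta)\,e^{-\Gamma_\alpha}.$$

Q.E.D.

### Proof of Theorem 2

Put $R=k\ln B/\sqrt B$. Since $2\le B\le\sqrt k$, each of $b$, $\Delta\sqrt B$, $B\ln k$ and $B\sqrt{b\ln B}$ is $O(R)$.

**Lemma 2.** *In expected time polynomial in $k$, one can find blocks with $\gamma_j\ge0$ and $\sum_j\gamma_j\le\Gamma_\alpha+O(R)$. For every grid point $t$ and nonempty lower set $T$ of values of block $j$,*

$$\sum_{a\in T}\mu_j(a)^t\,\sigma_j^{(t)}(a)^{1-t}\ge e^{-\gamma_j}\mu_j(T)^{t+\alpha}.\tag{1}$$

*Proof.* Let $t<1-\alpha$ and let $g$ attain $c_i(t)$. Then $\sigma^*=m_i\cdot(g/c_i(t))^{1/(1-t)}$ is a distribution for which the maximum in Step 1 is at most $c_i(t)$. The distribution proportional to $\lfloor B\sigma^*\rfloor+1$ is examined in Step 1, and it is at least $\sigma^*/(1+r/B)$. Hence

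$$1\le\hat c_i(t)\le(1+r/B)\,c_i(t),$$

where the first inequality is Hölder's inequality for $T=\Omega_i$. These bounds also hold for $t\ge1-\alpha$.

Partition the pieces uniformly at random into $B$ blocks of nearly equal size. We apply the inequality of (Hoeffding, 1963) for sampling without replacement: a sum of at most $b$ draws from numbers in $[0,L]$ exceeds its mean by $u$ with probability at most $e^{-2u^2/(bL^2)}$. So with probability at least $1/2$, each of the $B(B+1)$ sums $\sum_{i\in\text{block }j}\ln\hat c_i(t)$ exceeds its mean by at most $O(\sqrt{b\ln B})$. This can be checked, and we repeat until it holds. Then

$$\sum_j\gamma_j\le\Gamma_\alpha+kr/B+O(B\sqrt{b\ln B})=\Gamma_\alpha+O(R).$$

For $\tau=t+\alpha\ge1$, the left side of (1) is $\mu_j(T)$, and (1) is clear. For $\tau<1$, the functions $g_i=\hat c_i(t)(\sigma_{i,t}/m_i)^{1-t}$ satisfy the constraints in the definition of $c_i(t)$. It suffices to show that

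$$\sum_{x\in T}\prod_i m_i(x_i)g_i(x_i)\ge\mu(T)^\tau$$

for every lower set $T$ in a product of pieces, reading $0^0$ as 0.

We use induction on the number of pieces. Let $y(a)$ be the $\tau$-th power of the weight of the section of $T$ with first coordinate $a$. The function $y$ is nonincreasing, so the sets $\{y>u\}$ are lower sets. By the induction hypothesis, the constraints on $g_1$, and Minkowski's inequality, our sum is at least

$$\sum_am_1(a)g_1(a)y(a)\ge\int_0^\infty\|\mathbf 1_{\{y>u\}}\|_{1/\tau}\,du\ge\|y\|_{1/\tau}=\mu(T)^\tau.$$

Q.E.D.

Fix a stage $w$ and a set $H\subseteq F$. A *path* is a sequence $x^0,\dots,x^j$ in $F$ in which $x^i$ differs from $x^{i-1}$ at most in block $i$. It *fits* a record $\rho$ if each $x^i$, $i\ge1$, fits $\rho$ at step $i$. For $0\le j\le l$ and $x\in F$ put

$$f_{\rho,j}(x)=\sum\mu(x^0)\prod_{i=1}^jq_{i,t_i}(x^i),$$

where the sum is over the fitting paths with $x^0\in H$ and $x^j=x$.

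**Lemma 3.** *With $l$ denoting the length of $\rho$,*

$$\sum_\rho\sum_{x\in F}f_{\rho,l}(x)=\mu(H),\tag{2}$$
$$f_{\rho,j}(x)\le M\mu(x),\tag{3}$$
$$f_{\rho,l}(x)\le M\max(\mu(F),e^{-w})\,\sigma_\rho(x).\tag{4}$$

*Proof.* Start from $x^0\in H$ and $t_1=0$. At step $i$, redraw block $i$ according to $q_{i,t_i}$, which is a probability distribution on $T_i(x^{i-1})=T_i(x^i)$. Then put $s_i=\lfloor v_i(x^i)\rfloor$ and $t_{i+1}=next_i(t_i,x^i)$. Stop when $s_1+\dots+s_i\ge w$ or $i=B$. Each outcome is a record together with a path that fits it, and it has probability $\prod_iq_{i,t_i}(x^i)$. This gives (2).

Now take a fitting path of length $j\le l$, and abbreviate the quantities along it by $q_i,h_i,v_i,\delta_i$ and $\sigma_i=\sigma_i^{(t_i)}(x^i_i)$. By (1),

$$q_i\le e^{\gamma_i+\alpha v_i}h_i^{t_i}\sigma_i^{1-t_i}=h_i\,e^{\gamma_i+\alpha v_i+(1-t_i)\delta_i}=\sigma_i\,e^{\gamma_i+\alpha v_i-t_i\delta_i}.\tag{5}$$

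Let $\xi=1/(\Delta\sqrt B)$ and $t^*\in\{0,1\}$. If $j=l$, define $t_{l+1}$ by the same rule $next$. Projection onto $[0,1]$ does not increase the distance to $t^*$. Rounding to the grid increases its square by at most $1/B$. Also $\xi^2\delta_i^2\le1/B$. Hence

$$(t_{i+1}-t^*)^2\le(t_i-t^*)^2-2\xi(t^*-t_i)\delta_i+2/B.$$

Summing over $i\le j$, we get $\sum_i(t^*-t_i)\delta_i\le\frac32\Delta\sqrt B$. The definition of a record gives $\sum_iv_i\le w+\Delta+B$. Using $t^*=1$ and $t^*=0$ in (5), we obtain

$$\prod_{i\le j}q_i\le M\prod_{i\le j}h_i,\qquad\prod_{i\le j}q_i\le M\prod_{i\le j}\sigma_i.\tag{6}$$

Redrawing block $i$ from $\mu_i$ conditioned on $T_i$ preserves the restriction of $\mu$ to $F$. So, summing over *all* paths of length $j$ that end in $x$,

$$\sum\mu(x^0)\prod_{i\le j}h_i=\mu(x).\tag{7}$$

The first inequality of (6) and identity (7) give (3).

For (4), note that $x^i_i=x_i$ on a path ending in $x$. If $l=B$, then $\prod_i\sigma_i=\sigma_\rho(x)$, and the path is determined by $x^0$ and $x$. So (6) gives $f_{\rho,l}(x)\le M\mu(F)\sigma_\rho(x)$.

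If $l<B$, then $\sum_iv_i\ge w$, and therefore

$$\prod_{i\le l}\sigma_i=\frac{\sigma_\rho(x)}{\mu(x)}\prod_{i\le l}h_ie^{-v_i}\le e^{-w}\,\frac{\sigma_\rho(x)}{\mu(x)}\prod_{i\le l}h_i.$$

Now (6) and (7) give $f_{\rho,l}(x)\le Me^{-w}\sigma_\rho(x)$. Q.E.D.

**Lemma 4.** *Let $z=e^w\mu(F)$, and let $X_H$ count the particles of level 0 that lie in $H$. Then*

$$\mathbb EX_H=Ne^w\mu(H),\qquad \operatorname{Var}X_H\le M(B+2+z)Nz.$$

*For each record, the expected number of particles of any one level is at most $Nz$.*

*Proof.* Fix $\rho$ and put $u_j=f_{\rho,j}/\mu$. Then $u_0=\mathbf 1_H$, and $u_j\le M$ by (3). Separating the last step of a path gives

$$u_j(x)=\mathbf 1[x\text{ fits at step }j]\ \frac{q_{j,t_j}(x)}{h_j(x)}\ \mathbb E\,u_{j-1}(x'),$$

where $x'$ is distributed as a child of $x$. Let $V_j$ be the sum of $u_j$ over this record's particles of level $j$. Then $V_l,\dots,V_0$ is a martingale with mean $Ne^w\sum_xf_{\rho,l}(x)$. Summing over $\rho$ and using (2) gives the formula for $\mathbb EX_H$.

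The variance of $\langle\lambda\rangle$ is at most $\lambda$. So a particle at $x$ with $\lambda$ expected children contributes a conditional variance of at most $\lambda\,\mathbb Eu_{j-1}(x')^2\le Mu_j(x)$. Each of the at most $B$ martingale steps therefore adds at most $M\,\mathbb EV_0$ to the variance.

An initial draw contributes $\langle\lambda\rangle u_l(x)$ to $V_l$, where $\lambda=e^w\mu(x)/\sigma_\rho(x)$; the contribution is 0 outside $F$. By (4), $\lambda u_l(x)\le M\max(z,1)$. Hence

$$\operatorname{Var}V_l\le N\,\mathbb E\big[(\lambda^2+\lambda)u_l^2\big]\le M(z+2)\,\mathbb EV_0.$$

Adding the variances for the independent records gives the stated bound.

Finally, we claim that the expected number of particles of level $j$ at $x$ is at most $Ne^w\mu(x)$. This holds for $j=l$. If it holds for $j$, then the expected number at $x'$ on level $j-1$ is at most

$$\sum_xNe^w\mu(x)\,\frac{q_{j,t_j}(x)}{h_j(x)}\,h_j(x')=Ne^w\mu(x').$$

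Here $x$ runs over the elements of $F$ that agree with $x'$ outside block $j$. On these elements $\mu(x)/h_j(x)$ is constant, and the $q_{j,t_j}(x)$ add up to 1. Summing over $F$ finishes the proof. Q.E.D.

*Correctness.* If $F$ is empty, no particles appear and the output 0 is correct. Otherwise let $w^*$ be the first stage with $z\ge2$. At this stage $z<2e$, so $w^*<\ln K+2\le k\ln(1/\theta)+2$. The values of $z$ over the stages $w\le w^*$ add up to less than 9.

Apply Lemma 4 and Chebyshev's inequality to $H=F$ and to the set $H$ of elements of $F$ that imply $Q$. By the choice of $N$, with probability at least $1-p_0/2$,

$$|X_H/N-e^w\mu(H)|\le\epsilon/2$$

for both sets and all $w\le w^*$. The algorithm then stops by stage $w^*$.

When it stops, $X/N\ge1$, so $z\ge1/2$. Thus $e^{-w}X/N$ estimates $\mu(F)$ with relative error at most $\epsilon$, as required for S and Y. For D, the second set $H$ satisfies $|X_H-bel(Q)X|\le\epsilon N\le\epsilon X$, as required.

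*Running time.* Each stage has at most $B((B+1)(\Delta+1))^B=e^{O(R)}$ records. One draw or one particle costs $ne^{O(R)}$ steps. For $w\le w^*$, Lemma 2 gives $M\le K^\alpha e^{\Gamma_\alpha+O(R)}$. By Lemma 4, the preparation and these stages take expected time at most

$$n\epsilon^{-2}K^\alpha e^{\Gamma_\alpha+O(R)}.\tag{8}$$

If $F$ is empty and $\alpha=0$, the same bound holds for all the stages together. By Markov's inequality, the time exceeds $2/p_0$ times (8) with probability at most $p_0/2$.

Take $B=\lfloor\sqrt k\rfloor$, so that $R=O(k^{3/4}\ln k)$. Interleave the algorithms for $\alpha=0,1/k,\dots,1$, each with $p_0/(k+1)$ in place of $p_0$, and return the first answer. The dependence on $1/p_0$ is polynomial, so this costs only a factor polynomial in $k$. Rounding $\alpha$ up to a multiple of $1/k$ does not increase $\Gamma_\alpha$, and for finite $K$ it multiplies $K^\alpha$ by at most $K^{1/k}\le1/\theta$. Q.E.D.

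### Proof of Theorem 3

(a) Let $a_0$ be the least element of a piece and $d$ its mass. We may assume $\tau=t+\alpha\le1$. Put $y=d^t$ and

$$g=\tau y^{\tau-1}+(1-\tau)y^\tau\,\mathbf 1_{\{a_0\}}/d.$$

Every nonempty lower set contains $a_0$, and concavity gives $u^\tau\le\tau y^{\tau-1}u+(1-\tau)y^\tau$ for $u>0$. So $g$ satisfies the constraints. Since $\|\mathbf 1_{\{a_0\}}/d\|_{1/(1-t)}=1/y$, the triangle inequality yields

$$c_i(t)\le y^{\tau-1}=d^{-t(1-\alpha-t)}\le d^{-(1-\alpha)^2/4}.$$

The two consequences follow by taking $\alpha=0$ and $\alpha=1-2(\ln K)/W$.

(b) Here $\alpha=0$, and $c_i(0)=c_i(1)=1$ by the bound $d^{-t(1-t)}$ just proved. For $0<t<1$ put $p=1/(1-t)$ and $g(j)=s^{1-t}(j^t-(j-1)^t)$. This function is decreasing and satisfies every constraint with equality.

The function $g^{p-1}$ is a nonnegative combination of indicators of lower sets. So every admissible $g'$ has $\sum m_ig'g^{p-1}\ge\sum m_ig^p$, and Hölder's inequality gives $\|g'\|_p\ge\|g\|_p$. Thus $c_i(t)=\|g\|_p$, which is the stated expression. Since $j^t-(j-1)^t\le j^{t-1}$, it is at most $\sum_{j\le s}1/j\le1+\ln s$.

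(c) For $\alpha=0$, the function $g=m_i^{t-1}$ is admissible because $u^t$ is subadditive. The constraints for singletons force every admissible function to be at least $g$. So $c_i(t)=|\Omega_i|^{1-t}$, which is largest at $t=0$. Q.E.D.

### Proof of Theorem 4

Take $\alpha=0$ and run all stages and records at once. One round finds the shape and tests whether $Q$ is identically true. One round tests the initial draws, $B$ rounds process the levels, and one round tests $Q$ on the final particles.

The calculation leading to (8) bounds the expected number of calls in the stages $w\le w^*$ by a known quantity $\epsilon^{-2}e^{\Gamma_0+O(R)}$. Abandon any stage that would exceed $2/p_0$ times this quantity. With probability at least $1-p_0/2$, no stage $w\le w^*$ is abandoned.

Use the first remaining stage with $X\ge N$, and output 0 if there is none. The correctness argument of Theorem 2 applies unchanged. There are $O(k)$ stages, so the total number of calls is as claimed. Q.E.D.
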